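\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\tchi}{\tilde\chi}
\newcommand{\tom}{\tilde\omega}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Identification and adaptive estimation for additive simultaneous equations with an unobserved independent instrument}
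\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We consider the endogenous regression $Y=\varphi(X)+U$ with an instrument $Z$ that is independent of $U$ but is not observed. Instead, $Z$ is the shock in a second equation $\Gamma Y=\chi(X)+Z$, as in a system of supply and demand. Both functions are unknown and twice continuously differentiable, the equilibrium is unique and regular, and the shocks have positive, sufficiently regular densities. Up to a constant and a condition that labels the equations, $\varphi$ is globally identified whenever no directional derivative of the log-density of $U$ is an exponential polynomial. For every other law of $U$, identification fails in some system. In a single market with log-densities of polynomial growth, the two curves are identified if and only if the shocks are not both Gaussian. For $d$ prices and $d$ quantities, a joint version of the condition on the two densities makes the inverse problem Lipschitz stable on H\"older classes. A penalized likelihood estimator then attains the minimax rate $n^{-2s/(2s+d)}$ for the mean integrated squared error on a compact cube. It adapts without logarithmic loss to the common smoothness $s\ge s_0>2$ of the curves and log-densities.

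\vskip .2in
\noindent {\sl MSC 2020:} primary 62G08, secondary 62G20, 62E10, 62P20\\
\noindent {\sl Keywords and phrases:} Instrumental variables, full independence, simultaneous equations, demand estimation, Darmois--Skitovich theorem

\section{Introduction}

A regressor that is determined jointly with the response depends on the error term. The standard remedy is an instrumental variable (IV). In the nonparametric model $Y=\varphi(X)+U$, an instrument $Z$ characterizes $\varphi$ as a solution of an integral equation with an unknown kernel. Building on \citet{DFHJM}, \citet{Dunker} studies this equation when $Z$ is fully independent of $U$, with regression and demand models as the motivation. He obtains adaptive rates for the mean integrated squared error (MISE) of a regularized Newton method. Three obstacles remain in this approach. A suitable instrument has to be observed. Uniqueness of the solution is assumed rather than derived. Finally, the equation is ill-posed, so the rates depend on a source condition.

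In this paper we show that full independence can remove all three obstacles when the endogeneity comes from a second additive equation. We consider
\begin{equation}\label{eq:model}
Y=\varphi(X)+U,\qquad \Gamma Y=\chi(X)+Z,\qquad U\indep Z,
\end{equation}
where only $Y\in\R^k$ and $X\in\R^d$ are observed. The main example has $k=d$ and $\Gamma=I$. Then $Y$ is a vector of prices, $X$ a vector of quantities, $\varphi$ is inverse demand, $\chi$ is the supply relation, and the instrument is the unobserved cost shock. Whether prices and quantities alone determine the two curves is the identification problem of \citet{Working}.

We assume that $\varphi$ and $\chi$ are $C^2$, that the equilibrium is unique and regular, and that the shocks have positive densities with the regularity in Definition \ref{def:structure}. Identification is meant up to additive constants and a labeling of the equations. Our results are as follows.
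\begin{enumerate}
\item We characterize the laws of $U$ that guarantee identification of $\varphi$ in every system \eqref{eq:model}. They are the laws for which no directional derivative of the log-density is an exponential polynomial (Theorem \ref{thm:ident}). Student, logistic and Laplace errors are examples.
\item For a single market with log-densities of polynomial growth, supply and demand are identified if and only if the shocks are not both Gaussian (Theorem \ref{thm:scalar}). Arbitrary $C^2$ curves are therefore identified under the same condition as straight lines.
\item For $\Gamma=I$, a joint condition on the two densities (Assumption \ref{ass:joint}) makes the problem well-posed on H\"older classes (Theorem \ref{thm:stable}). On a compact cube both curves can then be estimated adaptively at the rate of ordinary regression on $d$ covariates. The relevant smoothness $s>2$ is that of the curves and the log-densities together, and the rate is minimax (Theorem \ref{thm:rate}).
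\end{enumerate}

The proofs rest on a symmetry. Adding a constant $t$ to $Y$ replaces $(U,Z)$ by $(U+t,Z+\Gamma t)$ and leaves the curves unchanged. This holds for the true system and for every rival explanation of the data. So one observed distribution generates a whole family of distributions, as if a variable that shifts both equations had been observed.

Section \ref{sec:models} presents the model, examples and related work. Identification is treated in Section \ref{sec:ident}. Section \ref{sec:estimation} defines the estimator, and Section \ref{sec:rates} gives the stability estimate and the rates. The proofs are collected in the Appendix.

\section{Instrumental variable models with a latent instrument}\label{sec:models}

\subsection{The model}

Let $\cX\subset\R^d$ be open and connected. A prime denotes a Jacobian and a double prime a Hessian.

\begin{definition}\label{def:structure}
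A \emph{structure} is a tuple $(\varphi,\chi,\Gamma,a,b)$ with the following properties.
\begin{enumerate}
\item $\varphi\in C^2(\cX,\R^k)$, $\chi\in C^2(\cX,\R^d)$, $\Gamma\in\R^{d\times k}$, and $\omega:=\Gamma\varphi-\chi$ is a diffeomorphism from $\cX$ onto $\R^d$.
\item The functions $a$ and $b$ are continuous, and $e^a$ and $e^b$ are probability densities on $\R^k$ and $\R^d$. If $\Gamma$ has rank less than $d$, then $b\in C^2$.
\end{enumerate}
\end{definition}

Let $U$ and $Z$ have the densities $e^a$ and $e^b$. The equations \eqref{eq:model} give $\omega(X)=Z-\Gamma U$, so they have exactly one solution $(Y,X)$. Its density is
\begin{equation}\label{eq:density}
f(y,x)=\exp\big\{a(y-\varphi(x))+b(\Gamma y-\chi(x))\big\}\,|\det\omega'(x)|.
\end{equation}
Two structures are \emph{equivalent} if they give the same $f$. We mark the components of the second one by a tilde.

Constants can be moved between the curves and the shocks. For $\Gamma=I$ the two equations can also be exchanged, so some labeling is needed. We call the second structure \emph{aligned} with the first if
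\begin{equation}\label{eq:aligned}
\tG\varphi'(x_0)-\tchi'(x_0)\quad\text{is invertible for at least one }x_0.
\end{equation}
Sign restrictions at a single point suffice for this. If $\Gamma=\tG=I$ and both structures satisfy
\begin{equation}\label{eq:sign}
v^\top\varphi'(x_0)v<0\le v^\top\chi'(x_0)v\qquad\text{for all }v\neq0,
\end{equation}
then they are aligned. Condition \eqref{eq:sign} says that demand slopes down at $x_0$ and supply does not.

\begin{definition}
The function $\varphi$ is \emph{identified} in a structure if $\tphi-\varphi$ is constant for every equivalent structure that is aligned with it.
\end{definition}

This is a global notion. The rival need not be close to the truth, and its densities are restricted only by Definition \ref{def:structure}.

\subsection{Examples and related models}

\paragraph{Observed instruments}
If $Z$ is observed and the second equation is dropped, \eqref{eq:model} is the model of \citet{DFHJM} and \citet{Dunker}. It strengthens the mean independence model of \citet{NP}. In triangular systems, independence allows discrete instruments \citep{Torgo,DF}. Nonparametric simultaneous equations are identified from observed shifters in \citet{Matzkin08} and \citet{BH18}, and from lagged variables in \citet{DM}. \citet{Matzkin16} uses unobservables as instruments. In the simultaneous case she combines them with exclusion and functional form restrictions.

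\paragraph{Linear systems}
A shock that is uncorrelated with the error of another equation acts as an instrument for that equation \citep{HT}. With two linear curves and no further information, a one-parameter family of solutions remains \citep{Leamer}. Independence removes this ambiguity unless both shocks are Gaussian. This follows from the Darmois--Skitovich theorem and is the basis of independent component analysis (ICA) and of non-Gaussian structural vector autoregressions \citep{Comon,LMS}. \citet{Jiang} weakens independence to cumulant restrictions. All of these results concern linear equations.

\paragraph{Demand for differentiated products}
Suppose a consumer's utility from product $j=1,\dots,d$ is $U_j-Y_j+\varepsilon_j$. Here $Y_j$ is the price, $U_j$ is unobserved quality, and the taste vector $\varepsilon$ has an unknown law that is the same in all markets. There is an outside good, and observed characteristics are held fixed. Market shares have the form $X=\sigma(U-Y)$. If $\sigma$ is invertible \citep{BGH}, then $Y=-\sigma^{-1}(X)+U$. The price derivatives of demand are functions of $X$ alone, and hence so are Bertrand markups for any fixed ownership pattern. With marginal costs $c(X)+Z$, we obtain \eqref{eq:model} with $\Gamma=I$, where $\chi$ is $c$ plus the markup. Heterogeneous price coefficients are not covered.

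The nonparametric identification results of \citet{BH14}, \citet{DHK} and \citet{BCHL} allow more general demand systems but need observed instruments. \citet{MM} replace price instruments by a covariance restriction between demand and cost shocks in parametric models.

\paragraph{Further examples}
For $k=1$, model \eqref{eq:model} is a regression of a scalar response on $d$ regressors that react to the response. It is also a nonlinear ICA model. Such models are not identified in general \citep{HP}. Positive results use an observed auxiliary variable \citep{HST} or restrictions such as conformality or sparsity of the mixing \citep{BBS,ZNZ}. \citet{ZH} classify the exceptions to identification of the causal direction in an acyclic model, and \citet{Mooij} obtain generic results for a cyclic model with Gaussian noise.

\section{Identification}\label{sec:ident}

\subsection{The general system}

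An \emph{exponential polynomial} on $\R^k$ is a finite sum $\sum_\lambda p_\lambda(u)e^{\lambda\cdot u}$ with $\lambda\in\mathbb C^k$ and complex polynomials $p_\lambda$. We write $\partial_v$ for the derivative in direction $v$, taken in the sense of distributions when necessary.

\begin{definition}
A positive continuous density $e^a$ on $\R^k$ is \emph{exceptional} if $\partial_va$ is an exponential polynomial for some $v\ne0$.
\end{definition}

\begin{theorem}\label{thm:ident}
Let $e^a$ be a positive continuous density on $\R^k$.
\begin{enumerate}
\item[(i)] If $e^a$ is not exceptional, then $\varphi$ is identified in every structure $(\varphi,\chi,\Gamma,a,b)$. If moreover $\Gamma=\tG=I$, then $\tchi-\chi$ is also constant for every equivalent aligned structure.
\item[(ii)] If $e^a$ is exceptional, then there are a dimension $d$, a matrix $\Gamma$ and a smooth $b$ such that $\varphi$ is not identified in any structure $(\varphi,\chi,\Gamma,a,b)$. The rival can be chosen with the same $\Gamma,a,b$ and with $\tphi-\varphi$ and $\tchi-\chi$ compactly supported and arbitrarily small in $C^2$.
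\end{enumerate}
\end{theorem}

Part (i) allows any dependence among the components of $U$ and among those of $Z$, and $Z$ may be Gaussian. The conclusion about $\varphi$ uses only the conditional law of $Y$ given $X$.

\begin{example}\label{ex:heavy}
A density with $a(u)=o(|u|^2)$ as $|u|\to\infty$ is never exceptional; see Appendix \ref{app:scalar}. This covers multivariate Student laws and vectors of independent logistic or Laplace variables. For $k=1$, a density is exceptional exactly when $a$ itself is an exponential polynomial. The normal and Gumbel densities are of this kind.
\end{example}

The proof of (i) combines two known ideas. Taking mixed derivatives of a family of log-densities is the method of \citet{HST}, and related arguments appear in \citet{Matzkin08} and \citet{BH18}. In those papers the family is indexed by an observed variable, whereas ours comes from the symmetry. The second idea is from web geometry. \citet{MPP} observed that a symmetry of an analytic planar web acts on its finite-dimensional space of abelian relations, so that these relations are built from exponentials and polynomials. Lemmas \ref{lem:finite} and \ref{lem:rigid} carry this argument over to vector-valued shocks and non-smooth densities.

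\subsection{A single market}

The counterexamples in Theorem \ref{thm:ident}(ii) use an instrument of higher dimension than $U$. With one price and one quantity, many exceptional densities still identify the curves.

\begin{theorem}\label{thm:scalar}
Consider structures with $k=d=1$ and $\Gamma=1$. Suppose that $|a|$ and $|b|$ are bounded by a polynomial. No such bound is imposed on rival structures. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every equivalent structure, $(\tphi,\tchi)$ equals $(\varphi,\chi)$ or $(\chi,\varphi)$ up to additive constants.
\item[(ii)] $U$ and $Z$ are not both Gaussian.
\end{enumerate}
\end{theorem}

\begin{example}
The growth condition cannot be dropped. Let $e^U$ and $e^Z$ be gamma variables with unit scale and shapes $\nu_1$ and $\nu_2$. Then $W=Z-U$ is independent of $e^U+e^Z$, the property studied by \citet{Lukacs}. Choose positive shapes with $\tilde\nu_1+\tilde\nu_2=\nu_1+\nu_2$ and $\tilde\nu_1\notin\{\nu_1,\nu_2\}$. Let $h$ be the increasing map that carries the law of $W$ to the corresponding law for the new shapes. Define $\tilde U$ and $\tilde Z$ by
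\[
e^{\tilde U}+e^{\tilde Z}=e^U+e^Z,\qquad \tilde Z-\tilde U=h(W).
\]
They are logarithms of independent gamma variables with the new shapes. The differences $\tilde U-U$ and $\tilde Z-Z$ are smooth functions of $W=\omega(X)$. This gives an equivalent structure that violates (i).
\end{example}

\section{Estimation}\label{sec:estimation}

From now on $k=d$ and $\Gamma=I$. We observe an i.i.d.\ sample $(Y_i,X_i)$, $i=1,\dots,n$, and estimate both curves on a closed cube $K\subset\cX$.

\subsection{The parameter space}

Let $\|\cdot\|_\sigma$ be the H\"older norm of order $\sigma$. It is the maximum of the sup-norms of all derivatives of order at most $\lceil\sigma\rceil-1$ and of the H\"older constants, with exponent $\sigma-\lceil\sigma\rceil+1$, of the highest ones. Vectors are measured in the Euclidean norm.

Fix $s_0>2$, $M\ge1$, $R>0$ and an interior point $x_0$ of $K$. We use three balls in $\R^d$ centered at the origin: the open ball $B$ of radius $R$, the closed ball $\cY$ of radius $R+3M+1$, and the closed ball $B^+$ of radius $R+4M+1$.

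Let $\Theta$ be the set of all $\theta=(\varphi,\chi,a,b)$ with $\varphi,\chi:K\to\R^d$ and $a,b:B^+\to\R$ such that
\begin{enumerate}
\item all four functions have $\|\cdot\|_{s_0}$ at most $M$;
\item $|\det\omega'|\ge1/M$ on $K$, where $\omega=\varphi-\chi$;
\item $v^\top\varphi'(x_0)v\le-|v|^2/M$ and $v^\top\chi'(x_0)v\ge0$ for all $v$;
\item $\int_K\varphi=\int_K\chi=0$.
\end{enumerate}
The last condition fixes the additive constants. The set $\Theta$ is compact in the $C^2$ norm. For $\sigma\ge s_0$, let $\Theta(\sigma,L)$ be the subset on which all four functions have $\|\cdot\|_\sigma$ at most $L$.

By \eqref{eq:density}, the density of $Y$ given $X=x$ and $Y\in\cY$ is
\[
f_\theta(y|x)=\frac{\exp\{a(y-\varphi(x))+b(y-\chi(x))\}}{\int_\cY\exp\{a(t-\varphi(x))+b(t-\chi(x))\}\,dt},\qquad (y,x)\in\cY\times K.
\]
These functions are bounded above and away from zero, uniformly over $\Theta$.

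\subsection{The estimator}

Let $n\ge M+1$. For $j=0,\dots,n$ set
\[
\sigma_j=s_0+j/\log n,\qquad \delta_j=n^{-\sigma_j/(2\sigma_j+d)}.
\]
For $l=1,\dots,n$, let $\cN_{jl}\subset\Theta(\sigma_j,l)$ be a smallest $\delta_j$-net of this set in the sup-norm. Empty sets are omitted. Give each $\theta\in\cN_{jl}$ the penalty
\[
\pen(\theta)=\log|\cN_{jl}|+2\log(n+1),
\]
and use the smallest value if $\theta$ lies in several nets. The estimator $\hat\theta=(\hat\varphi,\hat\chi,\hat a,\hat b)$ maximizes
\begin{equation}\label{eq:estimator}
\sum_{i:\,(Y_i,X_i)\in\cY\times K}\log f_\theta(Y_i|X_i)-2\,\pen(\theta)
\end{equation}
over the union of the nets. This is a minimum complexity estimator in the sense of \citet{BC}. It needs no initial guess. It is defined by a finite search, and we do not claim that it can be computed in polynomial time.

\section{Convergence rates}\label{sec:rates}

\subsection{Assumptions}

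For stability we require that neither density is exceptional and that the two have different shapes. One condition expresses both requirements.

\begin{assumption}\label{ass:joint}
For every $x\in K$ and every $(v,v')\in\R^{2d}\setminus\{0\}$, the function
\[
u\mapsto\partial_va(u)+\partial_{v'}b(u+\omega(x))
\]
does not coincide on $B$ with an exponential polynomial.
\end{assumption}

\begin{example}
Let all components of $U$ and $Z$ be independent Student variables, with densities proportional to $(\gamma_j^2+(u_j-\mu_j)^2)^{-\nu_j}$ and $(\bar\gamma_j^2+(z_j-\bar\mu_j)^2)^{-\bar\nu_j}$. Suppose the positive scales satisfy $\gamma_j\neq\bar\gamma_j$ for all $j$. The function in Assumption \ref{ass:joint} is rational in $u_j$. Its poles have imaginary parts $\pm\gamma_j$ if $v_j\ne0$ and $\pm\bar\gamma_j$ if $v_j'\ne0$, so they cannot cancel. Exponential polynomials are entire. Hence the assumption holds for all $\omega$ and $R$.
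\end{example}

Assumption \ref{ass:joint} is stronger than what identification needs. It fails if one shock is Gaussian, and it fails if $a=b$ and $\omega$ has a zero in $K$. We give no rates for these cases.

Fix a set $\cC$ of triples $(\omega,a,b)$ that is closed in the $C^2$ norm and whose members satisfy Assumption \ref{ass:joint}. Put
\[
\Theta_0=\{\theta\in\Theta:(\varphi-\chi,a,b)\in\cC\}.
\]

\subsection{Well-posedness}

\begin{theorem}\label{thm:stable}
There is a constant $C$ such that for all $\theta\in\Theta_0$ and all $\tilde\theta\in\Theta$
\[
\|\tphi-\varphi\|_{L^2(K)}+\|\tchi-\chi\|_{L^2(K)}\le C\,\|f_{\tilde\theta}-f_\theta\|_{L^2(\cY\times K)}.
\]
\end{theorem}

The estimate is global and loses no derivatives. The rival has its own shock densities, which need not satisfy Assumption \ref{ass:joint}. The constant comes from a compactness argument and is not explicit.

\subsection{Convergence rates for adaptive estimation}

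Let $\cP(s,L)$ be the set of structures with $\Gamma=I$ whose restrictions to $K$ and $B^+$ lie in $\Theta_0\cap\Theta(s,L)$. The estimator \eqref{eq:estimator} does not depend on $s$, $L$ or $\cC$.

\begin{theorem}\label{thm:rate}
Let $s\ge s_0$ and $L>0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that for all large $n$
\[
\sup_{\cP(s,L)}\Ex\Big[\|\hat\varphi-\varphi\|_{L^2(K)}^2+\|\hat\chi-\chi\|_{L^2(K)}^2\Big]\le C\,n^{-\frac{2s}{2s+d}}.
\]
\item[(ii)] Suppose $\cP(s,L)$ contains a structure whose curves satisfy the H\"older bounds $M$ and $L$ strictly, and whose shock densities are bounded and $C^1$ with finite Fisher information for location. Then there is $c>0$ such that for all large $n$ and every estimator $\bar\varphi$
\[
\sup_{\cP(s,L)}\Ex\|\bar\varphi-\varphi\|_{L^2(K)}^2\ge c\,n^{-\frac{2s}{2s+d}}.
\]
The same bound holds for $\chi$.
\end{enumerate}
\end{theorem}

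The lower bound is proved with $a$, $b$ and $\omega$ held fixed. Knowing the two shock distributions would therefore not improve the rate.

\subsection{Comparison to estimators with an observed instrument}

Suppose $Z$ were observed and only $\Ex[U|Z]=0$ were used. Since $\omega(X)=Z-U$, the operator $\psi\mapsto\Ex[\psi(X)|Z]$ is a convolution with the density of $U$ after a change of variables. For Student or logistic errors its multiplier decays exponentially. Minimax rates in such severely ill-posed IV problems are logarithmic \citep{CR}. Under full independence, the polynomial rates stated by \citet{Dunker} require a H\"older source condition with exponent above $1/2$ and a good initial guess. For smooth kernels such source conditions are very restrictive \citep{DFHJM}.

Theorem \ref{thm:rate} needs ordinary H\"older smoothness instead, and it does not use observations of $Z$. The gain comes from the second equation in \eqref{eq:model}, which those papers do not impose. That equation must be additive in the same variable $Y$ as the first, and independence rules out an unobserved factor common to both shocks.

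\appendix
\section{Appendix}

\subsection{A functional equation}

In this subsection $a,b,\tilde a,\tilde b$ are continuous functions that need not be log-densities. As before, $b\in C^2$ if $\Gamma$ has rank less than $d$.

Let $\cD$ be the space of smooth functions $\rho$ with compact support in the open unit ball of $\R^k$ and $\int\rho=0$. It is closed under differentiation. For $\rho\in\cD$ put
\[
a_\rho(u)=\int a(u-t)\rho(t)\,dt,\qquad b_\rho(z)=\int b(z-\Gamma t)\rho(t)\,dt.
\]
Then $a_\rho$ is smooth. The function $b_\rho$ is $C^2$, and it is smooth if $\Gamma$ has rank $d$.

We use the following standard fact. A finite-dimensional space of smooth functions on a cube that is closed under differentiation consists of exponential polynomials. Indeed, by the Cayley--Hamilton theorem, its members solve a linear ordinary differential equation with constant coefficients in each variable.

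\begin{lemma}\label{lem:finite}
Let $\Omega\subset\R^k$ be open and connected, let $N\subset\R^d$ be open, and let $Q:N\to\R^{k\times d}$ be continuous. Let $E$ be the linear span of the ranges of all $Q(w)$, and let $\Pi$ be the orthogonal projection onto $E$. Suppose there is a locally bounded function $C$ on $N$ such that
\begin{equation}\label{eq:key}
|a_\rho''(u)Q(w)|\le C(w)\Big(|\Pi\nabla a_\rho(u)|+|\nabla b_\rho(w+\Gamma u)|+|b_\rho''(w+\Gamma u)|\Big)
\end{equation}
for all $\rho\in\cD$, $u\in\Omega$ and $w\in N$. Then for every $v\in E$, the derivative $\partial_va$ coincides on $\Omega$ with an exponential polynomial.
\end{lemma}

\begin{proof}
Choose $w_i\in N$ and $t_i\in\R^d$ such that the vectors $Q(w_i)t_i$ form a basis of $E$. Fix $u_0\in\Omega$ and set $z_i=w_i+\Gamma u_0$. For $u$ in the closure of a small open cube $\Omega_0$ around $u_0$, the points $z_i-\Gamma u$ lie in $N$ and the vectors $Q(z_i-\Gamma u)t_i$ still form a basis of $E$.

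Put $g_\rho=\Pi\nabla a_\rho$. Its Jacobian is the transpose of $a_\rho''\Pi$. Applying \eqref{eq:key} with $w=z_i-\Gamma u$ for each $i$ gives
\[
|g_\rho'(u)|\le C_0\Big(|g_\rho(u)|+\sum_i|\nabla b_\rho(z_i)|+\sum_i|b_\rho''(z_i)|\Big),\qquad u\in\Omega_0.
\]
The linear map $\rho\mapsto\big(g_\rho(u_0),(\nabla b_\rho(z_i),b_\rho''(z_i))_i\big)$ has finite rank. If $\rho$ is in its kernel, Gronwall's inequality along segments from $u_0$ gives $g_\rho=0$ on $\Omega_0$. Hence for $v\in E$ the space
\[
\cG=\{\partial_va_\rho|_{\Omega_0}:\rho\in\cD\}
\]
is finite-dimensional. It is closed under differentiation because $\partial_ja_\rho=a_{\partial_j\rho}$.

Let $\eta_\epsilon$ be standard mollifiers and take $\rho=\partial_j\eta_\epsilon$. As $\epsilon\to0$, the functions $\partial_va_\rho$ converge to $\partial_j\partial_va$ as distributions. Finite-dimensional spaces are closed, so $\partial_j\partial_va\in\cG$ for all $j$. Thus $\partial_va$ is smooth on $\Omega_0$, and the span of $\partial_va$ and $\cG$ is closed under differentiation. So $\partial_va$ is an exponential polynomial on $\Omega_0$. Since $u_0$ was arbitrary and $\Omega$ is connected, analytic continuation completes the proof.
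\end{proof}

\begin{lemma}\label{lem:rigid}
Let $O\subset\R^d$ and $\Omega\subset\R^k$ be open and connected. Let $\varphi,\chi,\tphi,\tchi$ be $C^2$ on $O$. Assume that $\omega=\Gamma\varphi-\chi$ and $\tom=\tG\tphi-\tchi$ have invertible Jacobians on $O$, and that \eqref{eq:aligned} holds at some $x_0\in O$. Suppose that for some function $c$
\begin{equation}\label{eq:FE}
a(y-\varphi(x))+b(\Gamma y-\chi(x))=\tilde a(y-\tphi(x))+\tilde b(\tG y-\tchi(x))+c(x)
\end{equation}
whenever $x\in O$ and $y-\varphi(x)$ has distance less than one from $\Omega$. If no $\partial_va$ with $v\ne0$ is an exponential polynomial on $\Omega$, then $\tphi-\varphi$ is constant on $O$.
\end{lemma}

\begin{proof}
Denote the four arguments in \eqref{eq:FE} by $u,z,\tilde u,\tilde z$. Convolution in $y$ with $\rho\in\cD$ removes $c$. With $\tilde b_\rho$ defined through $\tG$, we get
\begin{equation}\label{eq:FErho}
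a_\rho(u)+b_\rho(z)=\tilde a_\rho(\tilde u)+\tilde b_\rho(\tilde z)\qquad\text{for }x\in O,\ u\in\Omega.
\end{equation}

Consider any point at which $\Lambda=\tG\varphi'-\tchi'$ is invertible. Choose an open neighborhood $O_1$ of it on which $\Lambda$ is invertible and $\omega$ and $\tom$ are injective. Since $\tilde z-\tG\tilde u=\tom(x)$, the pair $(\tilde u,\tilde z)$ is a $C^2$ coordinate system on $\{x\in O_1,\,u\in\Omega\}$. Define $\alpha$ by $\alpha\circ\tom=\tphi-\varphi$ on $O_1$. Then
\[
u=\tilde u+\alpha(\tilde z-\tG\tilde u),\qquad z=\Gamma u+\omega(x).
\]
All first and second derivatives of $u$ and $z$ in these coordinates are continuous functions of $x$ alone. In particular $\partial u/\partial\tilde z=\alpha'$ and $\partial u/\partial\tilde u=P:=I-\alpha'\tG$. The matrix $P$ is invertible, because $(I-\tG\alpha')\tom'=\Lambda$ and $\det(I-\alpha'\tG)=\det(I-\tG\alpha')$.

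The left side of \eqref{eq:FErho} is $C^2$ in $(\tilde u,\tilde z)$. It equals a function of $\tilde u$ plus a function of $\tilde z$, so its mixed derivatives vanish. For all $i$ and $j$ this reads
\[
\big(P^\top a_\rho''(u)\alpha'\big)_{ij}
+\nabla a_\rho(u)\cdot\frac{\partial^2u}{\partial\tilde u_i\partial\tilde z_j}
+\frac{\partial z}{\partial\tilde u_i}\cdot b_\rho''(z)\frac{\partial z}{\partial\tilde z_j}
+\nabla b_\rho(z)\cdot\frac{\partial^2z}{\partial\tilde u_i\partial\tilde z_j}=0.
\]
Put $N=\omega(O_1)$ and $Q(\omega(x))=\alpha'(\tom(x))$, and define $E$ as in Lemma \ref{lem:finite}. The function $\partial u/\partial\tilde z_j$ takes values in $E$, and hence so do its derivatives. The second term therefore involves only $\Pi\nabla a_\rho$. Multiplying by the inverse of $P^\top$ gives \eqref{eq:key}. By Lemma \ref{lem:finite} and the hypothesis on $a$, we have $E=\{0\}$. That is, $\tphi'=\varphi'$ on $O_1$.

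The set $\{x\in O:\tphi'(x)=\varphi'(x)\}$ thus contains $x_0$, and it is closed in $O$. At each of its points $\Lambda=\tom'$ is invertible, so it is also open. Hence it equals $O$.
\end{proof}

\subsection{Identification in the general system}

\begin{lemma}\label{lem:other}
Consider two equivalent structures with $\Gamma=\tG=I$. If one of $\varphi,\chi$ differs by a constant from one of $\tphi,\tchi$, then the remaining two also differ by a constant.
\end{lemma}

\begin{proof}
After exchanging equations and shifting, we may assume $\tphi=\varphi$. Then $e^a$ and $e^{\tilde a}$ are both the density of $Y-\varphi(X)$, so $\tilde a=a$. By \eqref{eq:density},
\[
e^{b(y-\chi(x))}|\det\omega'(x)|=e^{\tilde b(y-\tchi(x))}|\det\tom'(x)|.
\]
Integration over $y$ shows that the two Jacobian factors agree. So for every $x$, the density $e^b$ is the translate of $e^{\tilde b}$ by $\tchi(x)-\chi(x)$. No probability density is invariant under a nonzero translation. Hence $\tchi-\chi$ is constant.
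\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
(i) By \eqref{eq:density}, equivalent structures satisfy \eqref{eq:FE} on $\R^k\times\cX$. Apply Lemma \ref{lem:rigid} with $O=\cX$ and $\Omega=\R^k$. The statement about $\chi$ follows from Lemma \ref{lem:other}.

(ii) Let $g=\partial_va$ be an exponential polynomial, where $|v|=1$. Let $\cE$ be the real span of the constant $1$ and all translates of $g$. This space has a finite basis $g_1,\dots,g_m$. The determinant of translation by $t$ on $\cE$ is a continuous multiplicative function of $t$. So it equals $e^{\lambda\cdot t}$ for some $\lambda\in\R^k$.

\emph{The system.} We can write $a=a_0+a_1$, where $a_1$ is smooth and $a_0$ is a continuous function of the component of $u$ orthogonal to $v$. Replace $a_0$ by a smooth function of that component at uniform distance at most one, and normalize. This gives a smooth log-density $a^*$ with $\partial_va^*=g$.

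Put $r=m+2$ and $d=(r-1)k$. Let $U_1=U$ and $Z=(U_2,\dots,U_r)$, where the blocks are independent with density $e^{a^*}$. Let $\Gamma u=(u,\dots,u)$. Then $w=z-\Gamma u=(u_2-u_1,\dots,u_r-u_1)$.

\emph{A vector field.} We use the determinant construction of \citet{Nambu}. Let $D_j$ be the derivative in direction $v$ with respect to $u_j$, and write $D=(D_1,\dots,D_r)^\top$. Let $G$ be the $r\times m$ matrix with entries $g_l(u_j)$, and let $\bar u$ be the mean of $u_1,\dots,u_r$. Take a smooth, compactly supported function $\zeta$ of $w$. Define $V(u_1,\dots,u_r)\in\R^r$ by
\[
V\cdot\xi=e^{-\lambda\cdot\bar u}\det[\,\xi,\ D\zeta,\ G\,]\qquad\text{for all }\xi\in\R^r.
\]
This field has three properties.
\begin{enumerate}
\item[(a)] It is unchanged by a common translation of all $u_j$, by the choice of $\lambda$. So it is a smooth, compactly supported function of $w$.
\item[(b)] It is orthogonal to the columns of $G$. In particular $\sum_jV_j=0$ and $\sum_jg(u_j)V_j=0$.
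\item[(c)] $\sum_jD_jV_j=0$.
\end{enumerate}
To see (c), note that $D\zeta$ and the columns of $G$ are $D$-gradients. Their cofactor vector is therefore divergence free by the Piola identity. The factor $e^{-\lambda\cdot\bar u}$ contributes nothing to the divergence because $\sum_jV_j=0$.

We can arrange that $V_1\not\equiv0$. By linear independence there is a point at which the last $m$ rows of $G$ form an invertible matrix. Choose $\zeta$ with $(D_2\zeta,\dots,D_r\zeta)=(1,0,\dots,0)$ at this point. Then $V_1\ne0$ there.

\emph{The rival.} Let $T_\tau$ be the flow of $\dot u_j=V_jv$. It preserves the joint density of $(U,Z)$ by (b) and Lebesgue measure by (c). Hence $T_\tau(U,Z)$ has the same law as $(U,Z)$. By (a),
\[
T_\tau(u,z)=\big(u+\alpha_\tau(w),\,z+\beta_\tau(w)\big),
\]
where $\alpha_\tau$ and $\beta_\tau$ are smooth, vanish outside a fixed compact set, and tend to zero in $C^2$ as $\tau\to0$. The induced map $w\mapsto w+\beta_\tau(w)-\Gamma\alpha_\tau(w)$ is a flow on $\R^d$ and hence a diffeomorphism.

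Given any structure with these $\Gamma,a,b$, put
\[
\tphi=\varphi-\alpha_\tau\circ\omega,\qquad\tchi=\chi-\beta_\tau\circ\omega.
\]
The residuals of the new curves are $T_\tau(U,Z)$, so $(\tphi,\tchi,\Gamma,a,b)$ is an equivalent structure. It is aligned with the given one because the two agree outside a compact set. Finally, $\alpha_\tau=\tau V_1v+O(\tau^2)$. For small $\tau\ne0$ this function is compactly supported and not identically zero, so it is not constant.
\end{proof}

\subsection{A single market}\label{app:scalar}

\begin{lemma}\label{lem:poly}
Let $A(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ be a real exponential polynomial on $\R$ with polynomial growth. Then all its exponents are purely imaginary or zero. If in addition $e^A$ is integrable, then $p_0$ has even degree at least two and a negative leading coefficient, and $A$ is not $o(t^2)$.
\end{lemma}

\begin{proof}
The tempered distribution $A$ solves a linear differential equation with constant coefficients. Its Fourier transform therefore has finite support, which gives the first claim.

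For an imaginary $\lambda\ne0$, convolution with the uniform law on $[0,2\pi/|\lambda|]$ lowers the degree of $p_\lambda$, or removes the term if $p_\lambda$ is constant. It raises no other degree. Repeating this gives a compactly supported probability measure $\nu$ with $A*\nu=p_0*\nu$. This polynomial has the same leading term as $p_0$. By Jensen's inequality $\int e^{A*\nu}\le\int e^A<\infty$, which proves the claim about $p_0$. If $A$ were $o(t^2)$, then $A*\nu$ would be too, a contradiction.
\end{proof}

The lemma also proves the claim in Example \ref{ex:heavy}. If $\partial_va$ is an exponential polynomial, so is the restriction of $a$ to any line parallel to $v$. By Fubini's theorem $e^a$ is integrable on some such line. So $a$ cannot be $o(|u|^2)$.

We use the Darmois--Skitovich theorem in the following form \citep[Theorem 3.1.1]{KLR}. If $U$ and $Z$ are independent, and two linear forms in $(U,Z)$ with all four coefficients nonzero are independent, then $U$ and $Z$ are Gaussian.

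\begin{proof}[Proof of Theorem \ref{thm:scalar}]
The curves $\tphi=\varphi-\tau_1\omega$ and $\tchi=\chi+\tau_2\omega$ have the residuals
\begin{equation}\label{eq:linear}
\tilde U=(1-\tau_1)U+\tau_1Z,\qquad\tilde Z=\tau_2U+(1-\tau_2)Z.
\end{equation}
Suppose both shocks are Gaussian. For each small $\tau_2\ne0$ there is a small $\tau_1\neq0$ that makes $\tilde U$ and $\tilde Z$ uncorrelated, and hence independent. Since $\tom=(1-\tau_1-\tau_2)\omega$, this defines an equivalent structure, and (i) fails.

Conversely, suppose (i) fails for some equivalent structure. Write $(\varphi_1,\dots,\varphi_4)=(\varphi,\chi,\tphi,\tchi)$ and $(a_1,\dots,a_4)=(a,b,\tilde a,\tilde b)$. By Lemma \ref{lem:other}, no difference $\varphi_i-\varphi_j$ with $i\ne j$ is constant. Thus \eqref{eq:aligned} holds for every ordering of the two structures and of their equations. By Theorem \ref{thm:ident}(i), all four log-densities are exponential polynomials. Write $a_i(t)=\sum_\lambda p_{i\lambda}(t)e^{\lambda t}$.

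\emph{Reduction to polynomials.} For fixed $x$, equation \eqref{eq:FE} is an identity between exponential polynomials in $y$. It holds for each exponent separately, and $c(x)=\log|\tom'(x)/\omega'(x)|$ belongs to the exponent zero.

If $\operatorname{Re}\lambda\ne0$, then $p_{1\lambda}=p_{2\lambda}=0$ by Lemma \ref{lem:poly}. Hence
\[
p_{3\lambda}(y-\varphi_3)e^{-\lambda\varphi_3}+p_{4\lambda}(y-\varphi_4)e^{-\lambda\varphi_4}=0.
\]
Since $e^{\lambda\tom}$ is not constant, comparing leading coefficients gives $p_{3\lambda}=p_{4\lambda}=0$. So all $a_i$ have polynomial growth. By Lemma \ref{lem:poly}, each $p_i:=p_{i0}$ has even degree at least two and a negative leading coefficient. The exponent zero gives
\begin{equation}\label{eq:polyFE}
p_1(y-\varphi_1)+p_2(y-\varphi_2)=p_3(y-\varphi_3)+p_4(y-\varphi_4)+\log|\tom'/\omega'|.
\end{equation}

Let $m$ be the largest of the four degrees, and let $-\kappa_i\le0$ be the coefficient of $t^m$ in $p_i$. If $\kappa_i>0$, we shift the argument of $p_i$ so that it has no term $t^{m-1}$, and we change $\varphi_i$ by the corresponding constant. If $\kappa_i=0$, then $p_i$ has degree at most $m-2$. The coefficients of $y^m$ and $y^{m-1}$ in \eqref{eq:polyFE} now give
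\begin{equation}\label{eq:first}
\kappa_1+\kappa_2=\kappa_3+\kappa_4=:\kappa>0,\qquad\kappa_1\varphi_1+\kappa_2\varphi_2=\kappa_3\varphi_3+\kappa_4\varphi_4.
\end{equation}

\emph{The function $\tom$ is affine in $\omega$.} First let $m=2$. Exponentiate \eqref{eq:polyFE} and integrate over $y$. This gives $\gamma(\omega)|\omega'|=C\tilde\gamma(\tom)|\tom'|$ for two normal densities $\gamma$ and $\tilde\gamma$. Integration over $x$ shows that $C=1$. So the monotone map $\tom\circ\omega^{-1}$ carries one normal law to another, and it is therefore affine.

Now let $m\ge4$. The coefficient of $y^{m-2}$ gives
\[
\kappa_1\varphi_1^2+\kappa_2\varphi_2^2=\kappa_3\varphi_3^2+\kappa_4\varphi_4^2+\const.
\]
Multiply by $\kappa$ and subtract the square of the second identity in \eqref{eq:first}. We obtain
\[
\kappa_1\kappa_2\,\omega^2=\kappa_3\kappa_4\,\tom^2+C.
\]
Both $\omega$ and $\tom$ map onto $\R$. If one of the products $\kappa_1\kappa_2$ and $\kappa_3\kappa_4$ vanished, so would the other. Then \eqref{eq:first} would make some difference $\varphi_i-\varphi_j$ constant, which is excluded. So both products are positive. Evaluating at the zeros of $\omega$ and of $\tom$ gives $C=0$. Since both functions are strictly monotone, $\tom$ is a multiple of $\omega$.

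\emph{Conclusion.} By \eqref{eq:first}, $\kappa(\tphi-\varphi)=\kappa_4\tom-\kappa_2\omega$. Thus $\tphi-\varphi$ and $\tchi-\chi$ are affine in $\omega$, and the rival shocks have the form \eqref{eq:linear} up to constants. No difference $\varphi_i-\varphi_j$ is constant, so $\tau_1,\tau_2\notin\{0,1\}$. By the Darmois--Skitovich theorem, $U$ and $Z$ are Gaussian.
\end{proof}

\subsection{Well-posedness}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Suppose the estimate fails. Then there are $\theta_n\in\Theta_0$ and $\tilde\theta_n\in\Theta$ with
\[
\epsilon_n:=\|\tphi_n-\varphi_n\|_{L^2(K)}+\|\tchi_n-\chi_n\|_{L^2(K)}>0,\qquad\|f_{\tilde\theta_n}-f_{\theta_n}\|_{L^2}=o(\epsilon_n).
\]
The densities are bounded away from zero. So $\Delta_n=\log f_{\theta_n}-\log f_{\tilde\theta_n}$ also has norm $o(\epsilon_n)$ in $L^2(\cY\times K)$. Passing to a subsequence, we may assume that $\theta_n\to\theta\in\Theta_0$ and $\tilde\theta_n\to\tilde\theta\in\Theta$ in $C^2$.

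\paragraph{Step 1: the limiting curves agree.}
The sequence $\epsilon_n$ is bounded, so $f_\theta=f_{\tilde\theta}$. Hence \eqref{eq:FE} holds on $\cY\times K$. Extend $a,b,\tilde a,\tilde b$ continuously to $\R^d$. Let $O$ be the interior of $K$, and let $\Omega$ be the open ball of radius $R+2M$. It contains $B$ and every $B+\omega(x)$. By Assumption \ref{ass:joint}, no $\partial_va$ or $\partial_vb$ with $v\ne0$ is an exponential polynomial on $\Omega$.

The sign restrictions make $\varphi'-\tchi'$ and $\chi'-\tphi'$ invertible at $x_0$. Apply Lemma \ref{lem:rigid} twice, the second time with the equations exchanged. Together with the normalization, this gives $\tphi=\varphi$ and $\tchi=\chi$. In particular $\tom_n\to\omega$ in $C^2$.

\paragraph{Step 2: linearization.}
Put $\alpha_n=(\tphi_n-\varphi_n)/\epsilon_n$ and $\beta_n=(\tchi_n-\chi_n)/\epsilon_n$. Their $L^2$ norms sum to one. By Step 1, $\epsilon_n\alpha_n$ and $\epsilon_n\beta_n$ tend to zero uniformly. For $\rho\in\cD$ and $(u,x)\in B\times O$ define
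\[
A_n^\rho=\frac{(\tilde a_n-a_n)_\rho}{\epsilon_n},\qquad
S_n^\rho(u,x)=A_n^\rho(u)+\frac{(\tilde b_n-b_n)_\rho(u+\tom_n(x))}{\epsilon_n}.
\]
Convolve $\Delta_n$ with $\rho$ in $y$ and evaluate at $y=u+\tphi_n(x)$. The normalizing constants drop out, and we obtain
\begin{align*}
\epsilon_nS_n^\rho={}&a_{n,\rho}(u+\epsilon_n\alpha_n)-a_{n,\rho}(u)
+b_{n,\rho}(u+\tom_n+\epsilon_n\beta_n)-b_{n,\rho}(u+\tom_n)\\
&-(\Delta_n*\rho)(u+\tphi_n,x).
\end{align*}
The last term has norm $o(\epsilon_n)$ in $L^2(B\times O)$ by Young's inequality. The gradients of $a_{n,\rho}$ and $b_{n,\rho}$ converge uniformly. So the mean value theorem gives
\begin{equation}\label{eq:lin}
S_n^\rho(u,x)=\nabla a_\rho(u)\cdot\alpha_n(x)+\nabla b_\rho(u+\omega(x))\cdot\beta_n(x)+o(1)\quad\text{in }L^2(B\times O).
\end{equation}
Since $\partial_{u_j}S_n^\rho=S_n^{\partial_j\rho}$, both $S_n^\rho$ and $\nabla_uS_n^\rho$ are bounded in $L^2$ for each fixed $\rho$.

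\paragraph{Step 3: compactness.}
The definition of $S_n^\rho$ gives
\begin{equation}\label{eq:transport}
\nabla_uS_n^\rho(u,x)-\tom_n'(x)^{-\top}\nabla_xS_n^\rho(u,x)=\nabla A_n^\rho(u).
\end{equation}
Multiply this by a fixed test function of $x\in O$ with integral one, and integrate by parts in $x$. The matrices $(\tom_n')^{-\top}$ are bounded in $C^1$. Hence
\[
\|\nabla A_n^\rho\|_{L^2(B)}\le C\big(\|S_n^\rho\|_{L^2}+\|\nabla_uS_n^\rho\|_{L^2}\big).
\]
Now \eqref{eq:transport} shows that $\nabla_xS_n^\rho$ is bounded in $L^2$ as well. So $(S_n^\rho)_n$ is bounded in $H^1(B\times O)$. By Rellich's theorem it is relatively compact in $L^2(B\times O)$.

Let $\rho_j=\partial_j\eta_\epsilon$, $j=1,\dots,d$, with a standard mollifier $\eta_\epsilon$. For a sufficiently small fixed $\epsilon$ there is $c>0$ such that
\begin{equation}\label{eq:gram}
\sum_j\int_B\big(\partial_va_{\rho_j}(u)+\partial_{v'}b_{\rho_j}(u+\omega(x))\big)^2du\ge c\,(|v|^2+|v'|^2)
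\end{equation}
for all $x\in K$ and $v,v'\in\R^d$. Indeed, as $\epsilon\to0$ the left side converges to
\[
\int_B\big|\nabla_u\big(\partial_va(u)+\partial_{v'}b(u+\omega(x))\big)\big|^2du,
\]
uniformly over $x\in K$ and unit vectors $(v,v')$. This limit is continuous in $(x,v,v')$. It is positive by Assumption \ref{ass:joint}, because constants are exponential polynomials.

Choose a subsequence along which all $S_n^{\rho_j}$ converge in $L^2$. By \eqref{eq:lin} and \eqref{eq:gram}, the pair $(\alpha_n,\beta_n)$ is then a Cauchy sequence in $L^2(K)$. Its limit satisfies
\begin{equation}\label{eq:limit}
\|\alpha\|_{L^2(K)}+\|\beta\|_{L^2(K)}=1,\qquad\int_K\alpha=\int_K\beta=0.
\end{equation}

\paragraph{Step 4: the limit is constant.}
By \eqref{eq:lin}, every $S_n^\rho$ now converges to a limit $S^\rho$, strongly in $L^2$ and weakly in $H^1$. Near any point of $O$ we may use $w=\omega(x)$ as a coordinate, ranging over a small ball $N$. We regard $\alpha$ and $\beta$ as functions of $w$. Passing to the limit in \eqref{eq:lin} and \eqref{eq:transport} gives, on $B\times N$,
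\begin{equation}\label{eq:limitS}
S^\rho=\nabla a_\rho(u)\cdot\alpha(w)+\nabla b_\rho(u+w)\cdot\beta(w),\qquad\nabla_uS^\rho-\nabla_wS^\rho=F^\rho(u)
\end{equation}
for some $F^\rho\in L^2(B)$.

We have $\partial_{u_j}S^\rho=S^{\partial_j\rho}$ and $\partial_jF^\rho=F^{\partial_j\rho}$. So all derivatives of $F^\rho$ are square integrable. By induction on $m$, the second identity in \eqref{eq:limitS} then gives $S^\rho\in H^m(B\times N)$ for all $m$ and $\rho$. By \eqref{eq:gram}, the first identity for $\rho_1,\dots,\rho_d$ determines $(\alpha(w),\beta(w))$ by least squares, with a Gram matrix that is invertible and smooth in $w$. Thus $\alpha$ and $\beta$ are smooth on $N$.

Differentiate the $i$-th component of the second identity in \eqref{eq:limitS} with respect to $w_j$. The result is
\[
\big(a_\rho''(u)\alpha'(w)\big)_{ij}-\nabla a_\rho(u)\cdot\partial_i\partial_j\alpha(w)
=\big(b_\rho''(u+w)\beta'(w)\big)_{ji}+\nabla b_\rho(u+w)\cdot\partial_i\partial_j\beta(w).
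\]
The vectors $\partial_i\partial_j\alpha(w)$ lie in the span of the ranges of $\alpha'$. So \eqref{eq:key} holds with $Q=\alpha'$ and $\Omega=B$. Lemma \ref{lem:finite} and Assumption \ref{ass:joint} give $\alpha'=0$ on $N$.

To treat $\beta$, fix $w_0\in N$ and a small $r>0$, and put $z=u+w$. The same identity holds for $|w-w_0|<r$ and $|z-w_0|<R-r$. Apply Lemma \ref{lem:finite} with $a$ and $b$ exchanged and $Q(-w)=\beta'(w)$. For every $v'$ in the range of $\beta'(w_0)$, it shows that $\partial_{v'}b$ is an exponential polynomial on $\{|z-w_0|<R-r\}$. Letting $r\to0$, the same holds on $B+w_0$. Assumption \ref{ass:joint} gives $\beta'(w_0)=0$.

Thus $\alpha$ and $\beta$ are locally constant on the connected set $O$, and hence constant. This contradicts \eqref{eq:limit}.
\end{proof}

\subsection{Convergence rates for adaptive estimation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
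(i) The first part is the risk bound for minimum complexity estimators of \citet{LB}; see also \citet{KN}. We include its short proof.

Let $\theta^\dagger$ be the true parameter. Put $r_\theta=f_\theta/f_{\theta^\dagger}$ on $\cY\times K$ and $r_\theta=1$ elsewhere. With $\pi(x)=\int_\cY f(y,x)\,dy$ define
\[
H(\theta):=1-\Ex\sqrt{r_\theta(Y,X)}=\frac12\int_K\pi(x)\int_\cY\Big(\sqrt{f_\theta}-\sqrt{f_{\theta^\dagger}}\Big)^2dy\,dx.
\]
By \eqref{eq:density} and the definition of $\Theta$, the function $\pi$ is bounded away from zero on $K$, uniformly over $\cP(s,L)$. The densities $f_\theta$ are uniformly bounded. Hence $\|f_\theta-f_{\theta^\dagger}\|_{L^2}^2\le CH(\theta)$. By Theorem \ref{thm:stable}, it suffices to bound $\Ex H(\hat\theta)$.

The estimator maximizes $J(\theta)=\frac12\sum_i\log r_\theta(Y_i,X_i)-\pen(\theta)$. For any fixed candidate $\theta^*$, therefore,
\[
nH(\hat\theta)\le-n\log\big(1-H(\hat\theta)\big)\le\log\sum_\theta\frac{e^{J(\theta)}}{(1-H(\theta))^n}-J(\theta^*).
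\]
The sum runs over all candidates, and its expectation is $\sum_\theta e^{-\pen(\theta)}\le1$. Jensen's inequality gives
\begin{equation}\label{eq:oracle}
\Ex H(\hat\theta)\le-\tfrac12\,\Ex\log r_{\theta^*}(Y,X)+\pen(\theta^*)/n.
\end{equation}

Choose $j$ with $\sigma_j\le s<\sigma_j+1/\log n$. For large $n$ we have $j\le n$ and $\lceil\sigma_j\rceil=\lceil s\rceil$. Then $\theta^\dagger\in\Theta(\sigma_j,l)$ for an integer $l$ that depends only on $L$ and the domains. Moreover $\delta_j^2\le Cn^{-2s/(2s+d)}$.

A H\"older ball of order $\sigma$ on a bounded convex subset of $\R^d$ has sup-norm $\delta$-entropy at most $C\delta^{-d/\sigma}$ \citep[Theorem 2.7.1]{VW}. The proof given there yields a constant that stays bounded for $\sigma\in[s_0,s]$. Hence
\[
\pen(\theta)\le C\delta_j^{-d/\sigma_j}+2\log(n+1)\le Cn\delta_j^2\qquad\text{for }\theta\in\cN_{jl}.
\]
Take $\theta^*\in\cN_{jl}$ within distance $\delta_j$ of $\theta^\dagger$. The log-densities in $\Theta$ are uniformly Lipschitz, so $|\log r_{\theta^*}|\le C\delta_j$. Since $\Ex r_{\theta^*}=1$,
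\[
-\Ex\log r_{\theta^*}=\Ex\big[r_{\theta^*}-1-\log r_{\theta^*}\big]\le C\delta_j^2.
\]
Inserting both bounds into \eqref{eq:oracle} proves (i).

(ii) Start from the structure in the statement and put $h=n^{-1/(2s+d)}$. Choose $m\ge ch^{-d}$ disjoint cubes of side $h$ in $K\setminus\{x_0\}$, with centers $x_1,\dots,x_m$. Let $\psi\not\equiv0$ be a smooth $\R^d$-valued function with integral zero and compact support in $(-1/2,1/2)^d$. For $\tau\in\{0,1\}^m$ set
\[
\psi_\tau(x)=\gamma h^s\sum_{i=1}^m\tau_i\,\psi\Big(\frac{x-x_i}{h}\Big).
\]
Replace the curves by $\varphi+\psi_\tau$ and $\chi+\psi_\tau$. This changes neither $\omega,a,b$, nor the normalization, nor the derivatives at $x_0$. The H\"older norms of $\psi_\tau$ of orders $s_0$ and $s$ are at most $C\gamma$. So for a small fixed $\gamma>0$, all these structures lie in $\cP(s,L)$. Their densities are $f(y-\psi_\tau(x),x)$.

By \eqref{eq:density} and the assumptions on the shocks, $\int|\nabla_y\sqrt{f(y,x)}|^2dy$ is bounded on $K$. If $\tau$ and $\tau'$ differ in one coordinate, the squared Hellinger distance between the corresponding densities is therefore at most
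\[
C\|\psi_\tau-\psi_{\tau'}\|_{L^2}^2=C\gamma^2h^{2s+d}\|\psi\|_{L^2}^2=C'\gamma^2/n.
\]
For small $\gamma$, the laws of the two samples then have total variation distance at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov} says that every estimator of $\tau$ then makes at least $m/4$ errors in expectation for some $\tau$. The bumps have disjoint supports. So every estimator of either curve has maximal risk at least $cm\gamma^2h^{2s+d}\ge c'n^{-2s/(2s+d)}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Barron and Cover(1991)]{BC}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

\bibitem[Berry et~al.(2013)]{BGH}
Berry, S., Gandhi, A. and Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.

\bibitem[Berry and Haile(2014)]{BH14}
Berry, S. and Haile, P. (2014). Identification in differentiated products markets using market level data. \emph{Econometrica} 82, 1749--1797.

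\bibitem[Berry and Haile(2018)]{BH18}
Berry, S. and Haile, P. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica} 86, 289--315.

\bibitem[Borusyak et~al.(2025)]{BCHL}
Borusyak, K., Chen, J., Hull, P. and Lei, L. (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

\bibitem[Buchholz et~al.(2022)]{BBS}
Buchholz, S., Besserve, M. and Sch\"olkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.

\bibitem[Chen and Reiss(2011)]{CR}
Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.

\bibitem[Comon(1994)]{Comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF}
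D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

\bibitem[Duffy and Mavroeidis(2026)]{DM}
Duffy, J.~A. and Mavroeidis, S. (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.

\bibitem[Dunker(2015)]{Dunker}
Dunker, F. (2015). Adaptive estimation for some nonparametric instrumental variable models. arXiv:1511.03977.

\bibitem[Dunker et~al.(2014)]{DFHJM}
Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics} 178, 444--455.

\bibitem[Dunker et~al.(2022)]{DHK}
Dunker, F., Hoderlein, S. and Kaido, H. (2022). Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models. arXiv:2201.06140.

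\bibitem[Hausman and Taylor(1983)]{HT}
Hausman, J.~A. and Taylor, W.~E. (1983). Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. \emph{Econometrica} 51, 1527--1549.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12, 429--439.

\bibitem[Hyv\"arinen et~al.(2019)]{HST}
Hyv\"arinen, A., Sasaki, H. and Turner, R.~E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{Proc. AISTATS}. arXiv:1805.08651.

\bibitem[Jiang(2025)]{Jiang}
Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.

\bibitem[Kagan et~al.(1973)]{KLR}
Kagan, A.~M., Linnik, Yu.~V. and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

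\bibitem[Kolaczyk and Nowak(2004)]{KN}
Kolaczyk, E.~D. and Nowak, R.~D. (2004). Multiscale likelihood analysis and complexity penalized estimation. \emph{Ann. Statist.} 32, 500--527.

\bibitem[Lanne et~al.(2017)]{LMS}
Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. \emph{J. Econometrics} 196, 288--304.

\bibitem[Leamer(1981)]{Leamer}
Leamer, E.~E. (1981). Is it a demand curve, or is it a supply curve? Partial identification through inequality constraints. \emph{Rev. Econ. Statist.} 63, 319--327.

\bibitem[Li and Barron(2000)]{LB}
Li, J.~Q. and Barron, A.~R. (2000). Mixture density estimation. \emph{Adv. Neural Inf. Process. Syst.} 12.

\bibitem[Lukacs(1955)]{Lukacs}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Ann. Math. Statist.} 26, 319--324.

\bibitem[MacKay and Miller(2025)]{MM}
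MacKay, A. and Miller, N.~H. (2025). Estimating models of supply and demand: instruments and covariance restrictions. \emph{Amer. Econ. J.: Microeconomics} 17.

\bibitem[Mar\'in et~al.(2006)]{MPP}
Mar\'in, D., Pereira, J.~V. and Pirio, L. (2006). On planar webs with infinitesimal automorphisms. In \emph{Inspired by S.~S. Chern}. World Scientific.

\bibitem[Matzkin(2008)]{Matzkin08}
Matzkin, R.~L. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76, 945--978.

\bibitem[Matzkin(2016)]{Matzkin16}
Matzkin, R.~L. (2016). On independence conditions in nonseparable models: observable and unobservable instruments. \emph{J. Econometrics} 191, 302--311.

\bibitem[Mooij et~al.(2011)]{Mooij}
Mooij, J.~M., Janzing, D., Heskes, T. and Sch\"olkopf, B. (2011). On causal discovery with cyclic additive noise models. \emph{Adv. Neural Inf. Process. Syst.} 24.

\bibitem[Nambu(1973)]{Nambu}
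Nambu, Y. (1973). Generalized Hamiltonian dynamics. \emph{Phys. Rev. D} 7, 2405--2412.

\bibitem[Newey and Powell(2003)]{NP}
Newey, W.~K. and Powell, J.~L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

\bibitem[Torgovitsky(2015)]{Torgo}
Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Working(1927)]{Working}
Working, E.~J. (1927). What do statistical ``demand curves'' show? \emph{Quart. J. Econ.} 41, 212--235.

\bibitem[Zhang and Hyv\"arinen(2009)]{ZH}
Zhang, K. and Hyv\"arinen, A. (2009). On the identifiability of the post-nonlinear causal model. \emph{Proc. UAI}. arXiv:1205.2599.

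\bibitem[Zheng et~al.(2022)]{ZNZ}
Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. arXiv:2206.07751.

\end{thebibliography}

\end{document}
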